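# Stability Regions and Frequency Sets That Admit Robust Strictly Positive Real Synthesis for Polynomial Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hurwitz segment of polynomials of degree $n$ has a common strictly positive real numerator of degree $n$. We ask which closed sets can replace the right half-plane in this theorem. For complex coefficients the answer is complete. Among nonempty proper closed subsets of the Riemann sphere, the theorem holds in every degree exactly on closed discs, circles, circular arcs and sets of at most two points. The case of arcs is a finite frequency synthesis theorem that needs no Hurwitz assumption. For real coefficients we treat stability regions that are symmetric about the real axis and are either convex proper subsets of the plane or bounded by a piecewise $C^1$ Jordan curve without cusps. Here the theorem holds in every degree only when the boundary is a circle or a line. For all the other convex regions it already fails for cubics.

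**Keywords.** Strict Positive Realness, Polynomial Segment, D-Stability, Finite Frequency Synthesis, Quadratic Forms

## 1 Introduction

Convergence proofs in adaptive control and identification often need one filter that makes a whole family of transfer functions strictly positive real (SPR). The design of such a filter was taken up in [1, 2]. For the segment between two real monic polynomials $a,b$ of degree $n$, Yu and Wang [3] showed that Hurwitz stability is equivalent to the existence of a polynomial $c$ of degree $n$ with $c/a$ and $c/b$ both SPR; see also [4]. They noted that the bilinear transformation carries this result to the unit disc. In [5] the theorem was proved again, by convex separation and contact counting. In [6, 7] its analogue for monic interval polynomials was shown to hold exactly up to degree nine.

These works vary the family and keep the half-plane or the disc fixed. Designers also confine poles to sectors, strips and other convex regions [8], and they impose positive realness on finite frequency ranges [9]. For commensurate fractional systems the stability region is a sector [10]. The following question does not seem to have been considered:

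*For which closed sets $E$ does every polynomial segment without zeros on $E$ have a numerator $c$ of the same degree such that $\mathrm{Re}(c/a)>0$ and $\mathrm{Re}(c/b)>0$ on $E$?*

We first prove the synthesis theorem for circles and circular arcs, wherever the zeros lie off these sets. The proof is a short inertia count, and it contains the theorem of [3] as a special case. We then show that, for complex coefficients, the only further sets are discs and sets of one or two points. Real counterexamples are harder to obtain, because zeros come in conjugate pairs. We find them by showing that synthesis for real cubics forces a curvature inequality on the boundary of the region.

Three ideas are borrowed. Normalized limits of numerators are used as in [7]. Lemma 1 combines Hermite's method of quadratic forms with the classical multiplicativity of the form $p^2+xq^2$. The barriers in Lemma 7 are modelled on the half-space theorem of Hoffman and Meeks [11].

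## 2 Main Results

We write $s=x+jy$, $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$ and $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$. The point $\infty$ counts as real, and *symmetric* means symmetric about the real axis. Lines count as circles, and a *disc* is either side of a circle. An *arc* is a closed connected proper subset of a circle with more than one point. A sequence $s_k\to z$ has *direction* $\tau$ if $(s_k-z)/|s_k-z|\to\tau$.

Let $P_n$ be the space of complex polynomials of degree at most $n$. The value of $p\in P_n$ at $\infty$ is its coefficient of $s^n$, and $p^\#$ is $p$ with conjugated coefficients. Throughout, $E$ is a nonempty proper closed subset of $\widehat{\mathbb C}$, and $D$ is its complement.

**Definition 1.** Let $a,b,c\in P_n$.

(i) The pair $(a,b)$ is *stable* if $(1-\lambda)a+\lambda b$ has no zero on $E$ for any $\lambda\in[0,1]$.

(ii) $c$ is a *common numerator* if $\mathrm{Re}(c\bar a)>0$ and $\mathrm{Re}(c\bar b)>0$ on $E$.

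(iii) $c$ is a *weak numerator* if $c\ne0$, $\mathrm{Re}(c\bar a)\ge0$ and $\mathrm{Re}(c\bar b)\ge0$ on $E$.

For real polynomials and the closed right half-plane, including $\infty$, this is the setting of [3].

**Property 1.** These notions are invariant under the Möbius substitutions
$$p\mapsto(\gamma s+\delta)^n\,p\Big(\frac{\alpha s+\beta}{\gamma s+\delta}\Big).$$
If every stable pair has a weak numerator, then so does every limit of stable pairs, as one sees by normalizing the numerators and taking a convergent subsequence. For $a=v+\delta u$ and $b=v-\delta u$ with $\delta>0$, the inequalities in (iii) read
$$\delta\,|\mathrm{Re}(c\bar u)|\le \mathrm{Re}(c\bar v)\quad\text{on }E.\tag{1}$$

Our results are the following three theorems.

**Theorem 1.** *Let $E$ be an arc, a circle or a closed disc. A pair in $P_n$ has a common numerator in $P_n$ if and only if it is stable. If $E$ is symmetric and the pair is real, the numerator can be chosen real.*

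**Theorem 2.** *For complex coefficients the following are equivalent.*

(i) *For every $n\ge1$, every stable pair in $P_n$ has a common numerator.*

(ii) *This holds for $n=1$ and $n=2$.*

(iii) *$E$ is a closed disc, a circle, an arc, or a set of at most two points.*

**Theorem 3.** *Let $D$ be symmetric and not a disc. Suppose that one of the following holds.*

(a) *$D$ is a convex proper subset of $\mathbb C$.*

(b) *$D$ is one side of a Jordan curve in $\widehat{\mathbb C}$ that is $C^1$ at its nonreal points.*

(c) *$D$ is one side of a piecewise $C^1$ Jordan curve in $\widehat{\mathbb C}$ without cusps.*

*Then there is $n_0\in\{3,6\}$ such that, for each $n=n_0,n_0+2,n_0+4,\dots$, some real stable pair in $P_n$ has no real weak numerator. In cases (a) and (b) one can take $n_0=3$.*

The necessity in Theorem 1 is immediate, because $\mathrm{Re}(c\bar a)$ is real-linear in $a$. The sufficiency rests on an interpolation lemma.

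**Lemma 1.** *Let $r$ be a real polynomial of degree $2n\ge2$. Let $E=\widehat{\mathbb R}$, or let $E=[0,\infty]$ and $r(0)\ne0$. Let $f$ be a unit of $A=\mathbb R[x]/(r)$ that is positive at each zero of $r$ in $E$. Then there are real $F,G\in P_{2n}$, both positive on $E$, with $F=fG$ in $A$.*

**Proof.** The real polynomials in $P_{2n}$ that are positive on $E$ map onto an open convex cone $K\subset A$. Suppose that $K\cap fK=\emptyset$. By separation there is a linear functional $L\ne0$ on $A$ such that
$$L(F)\ge0\ge L(fF)\quad\text{for all real }F\in P_{2n}\text{ that are nonnegative on }E.\tag{2}$$
Divide $A$ by the ideal $\{p:L(pA)=0\}$. This replaces $r$ by a divisor of some degree $m$ with $1\le m\le2n$, and it makes the bilinear form $L(pq)$ nondegenerate.

We use two facts. First, if a nondegenerate real quadratic form in $N$ variables is nonnegative on a subspace $V$ and nonpositive on a subspace $V'$, then $\dim V+\dim V'\le N$. Second, $A$ is a product of local rings, one for each irreducible factor of $r$. By Hensel's lemma, a unit of such a ring is a square unless the factor has a real zero at which the unit is negative.

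Let $E=\widehat{\mathbb R}$. Then $f=u^2$ for a unit $u$. The image $V$ of the real polynomials of degree at most $n$ has dimension $\min(n+1,m)>m/2$. By (2), the form $L(p^2)$ is nonnegative on $V$ and nonpositive on $uV$. This contradicts the first fact.

Let $E=[0,\infty]$. In each local ring either $f$ or $f/x$ is a square, so $f=u^2+xv^2$ for some $u,v\in A$. Since $x$ is a unit, the form $L(p^2+xq^2)$ on $A^2$ is nondegenerate. The map
$$T(p,q)=(up-xvq,\ vp+uq)$$
has determinant $f$, so it is invertible, and it multiplies $p^2+xq^2$ by $f$. Let $V$ be the image of the real pairs with $\deg p\le n$ and $\deg q\le n-1$. Then
$$\dim V=\min(n+1,m)+\min(n,m)>m.$$
By (2), the form is nonnegative on $V$ and nonpositive on $TV$. As $\dim A^2=2m$, this is again a contradiction. ∎

**Proof of Theorem 1.** By the minimum principle, the case of a disc follows from that of its boundary. So we may assume that $E$ is $\widehat{\mathbb R}$ or an arc of it. A common zero of $a$ and $b$ can be removed and then restored as a zero of $c$, so we assume there is none. If this leaves $n=0$, take $c=a/|a|+b/|b|$.

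Put $r=(ab^\#-a^\#b)/(2j)\in P_{2n}$, so that $r=\mathrm{Im}(a\bar b)$ on the real axis. If $r=0$, then $a/b>0$ on $E$, and $c=a$ works.

Suppose $r\ne0$. Stability survives a small enlargement of the arc. After such an enlargement and a real Möbius substitution, $E$ and $r$ are as in Lemma 1. Stability also survives a small prolongation of the segment, which only multiplies $r$ by a constant. Each zero of $r$ is a zero of at most one polynomial on the line through $a$ and $b$. Hence we may assume that $a$ and $b$ are units modulo $r$.

Modulo $r$, the unit $f=a/b=a^\#/b^\#$ is real. By stability it is positive at the zeros of $r$ in $E$. Take $F,G$ from Lemma 1 and set
$$c=\frac{Ga-Fb}{jr}\in P_n .$$
Then $\mathrm{Re}(c\bar a)=F$ and $\mathrm{Re}(c\bar b)=G$ on $\widehat{\mathbb R}$, so $c$ is a common numerator.

If the original $E$ is symmetric and the original pair is real, then $c+c^\#$, formed in the original variable, is a real common numerator. ∎

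Three more lemmas are needed for Theorem 2. In Lemmas 2 and 3 we assume that every stable pair in $P_1$ has a common numerator.

**Lemma 2.** *Let $\Delta$ be a closed disc that does not contain $E$. Let $\Gamma\subset\partial\Delta$ be an arc with both ends outside $E$, and suppose that $E\cap U\subset\Delta$ for some neighbourhood $U$ of $\Gamma$. Then $\Gamma$ contains at most one point of $E$, and no sequence in $E$ tends to that point tangentially to $\Gamma$.*

**Proof.** We may take $\Delta=\{y\ge0\}\cup\{\infty\}$ and $\Gamma=[-\infty,0]$. For small $\varepsilon>0$ the pair $(s+j\varepsilon,\,1)$ is stable. At each $e\in E\cap\Gamma$ its numerator $c_\varepsilon$ satisfies
$$\mathrm{Re}\,c_\varepsilon(e)>0,\qquad e\,\mathrm{Re}\,c_\varepsilon(e)+\varepsilon\,\mathrm{Im}\,c_\varepsilon(e)>0,$$
and so $\mathrm{Im}\,c_\varepsilon(e)>0$. A normalized limit $c=ps+q\ne0$ therefore has $\mathrm{Re}\,c\ge0$ and $\mathrm{Re}(c/s)\ge0$ on $E$, and
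$$\mathrm{Re}\,c(e)=0,\qquad \mathrm{Im}\,c(e)\ge0\qquad(e\in E\cap\Gamma).\tag{3}$$

If $E\cap\Gamma$ has two points, then (3) gives $\mathrm{Re}\,p=0$. If a sequence in $E$ tends to $e$ with direction $\tau=\pm1$, then differentiating $c$ and $c/s$ at $e$ gives $\tau\,\mathrm{Re}\,p\ge0$ and $\tau\,\mathrm{Re}\,p/e\ge0$. Again $\mathrm{Re}\,p=0$.

In either case $c=j(\alpha-\beta s)$ with $\alpha,\beta$ real. Thus $\mathrm{Re}\,c=\beta y$ and $\mathrm{Re}(c\bar s)=\alpha y$. A point of $E\setminus\Delta$ gives $\alpha,\beta\le0$, while (3) gives $\alpha+\beta|e|\ge0$. Hence $c=0$, a contradiction. ∎

**Lemma 3.** *If $E$ has at least three points, then it lies in a closed disc $\Delta$ for which $E\cap\partial\Delta$ is an arc or all of $\partial\Delta$.*

**Proof.** *Step 1: some closed disc containing $E$ has three points of $E$ on its boundary.*

Place $\infty$ in $D$. The smallest Euclidean disc containing $E$ has at least two points of $E$ on its boundary. Send two of them to $0$ and $\infty$, and rotate so that the other points of $E$ have arguments in $[0,\pi]$ with infimum $0$. If one of these other points is real, we are done.

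Otherwise $E$ approaches $0$ or $\infty$ tangentially to the positive axis. Apply $s\mapsto(s-1)/(s+1)$. Now $E$ is bounded, lies in $y\ge0$, and meets the real axis only at $\pm1$. It approaches one of these two points tangentially to $(-1,1)$. The two cases are mirror images, so let that point be $-1$.

For small $m>0$, let $\mu\ge0$ be the minimum of $y-mx$ on $E_1=E\cap\{x\le0\}$. The minimizers tend to $-1$ as $m\to0$. Because of the tangential approach, $-1$ itself is never a minimizer.

The half-plane $y-mx\ge\mu$ contains $E_1$ but not the point $1$. Apply Lemma 2 to the part of its boundary where $x\le-1/2$. It shows that the minimizer $s_m$ is unique and is not approached tangentially. By compactness there is $k>0$ with
$$y-mx-\mu\ge k\,|s-s_m|\quad\text{on }E_1.$$
Thus $s_m$ is also the minimizer for all nearby slopes. So $s_m$ is constant for small $m>0$, and therefore equals $-1$. This is a contradiction.

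*Step 2: for a disc $\Delta$ as in Step 1, the set $K=E\cap\partial\Delta$ is connected.*

Suppose not. Then two points of $\partial\Delta\setminus K$ split $K$ into two nonempty parts, one of which has at least two points. We may therefore assume the following: $E$ is bounded and lies in $y\ge0$; $0\notin E$; the set $K\cap(-\infty,0)$ has least and greatest points $e_1<e_2$; and $K$ contains a point $e_3>0$.

Let $I$ be a closed interval with centre $(e_1+e_2)/2$ and positive length less than $e_3-e_2$. For $m\in I$, let $\mu$ be the maximum of
$$\varphi_m(s)=|s-m|^2-Ny$$
on $E_1=E\cap\{x\le0\}$. As $N\to\infty$, uniformly in $m$, the maximizers approach $\{e_1,e_2\}$ and
$$\mu\to\max_{i=1,2}|e_i-m|^2<\varphi_m(e_3).$$

Fix a large $N$. For $m$ at the left end of $I$ the maximizers are near $e_2$, and for $m$ at the right end they are near $e_1$. The set of $m$ having a maximizer near $e_1$ and the set having one near $e_2$ are closed and cover $I$. So some $m$ has both.

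For this $m$, the disc $\varphi_m\le\mu$ contains $E_1$ but not $e_3$. The part of its boundary where $x\le e_2/2$ contains two points of $E$, and its ends lie outside $E$. This contradicts Lemma 2. ∎

**Lemma 4.** *Suppose that $E$ lies in the closed upper half-plane and contains an arc of $\widehat{\mathbb R}$. Suppose also that the open upper half-plane $H$ meets both $E$ and $D$. Then some stable pair in $P_2$ has no weak numerator.*

**Proof.** Move an inner point of the arc to $\infty$ by an automorphism of $H$. We may assume that there are $q\in D$ and $e\in E$ with $0<\mathrm{Im}\,q<\mathrm{Im}\,e$. Indeed, otherwise $D\cap H=\{y>y_0\}$ for some $y_0>0$. This is a disc tangent to $\widehat{\mathbb R}$ at the chosen point, and then any other inner point will do.

Put $v=s-q$ and $u=s(s-q)+k$ with $k>0$. Then
$$\mathrm{Im}(u\bar v)=y\,|s-q|^2-k\,(y-\mathrm{Im}\,q).$$
This is a positive constant on $\mathbb R$. Choose $k$ so large that it is negative at $e$.

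Consider the segment $v+wu$, $-\delta\le w\le\delta$, for small $\delta$. At $w=0$ its zeros are $q$ and $\infty$. For $w\ne0$ and $t=-1/w$, they solve $(s-q)(s-t)+k=0$. One zero $s_1$ lies near $q$, and $s_1-q=k/(t-s_1)$ gives $\mathrm{Im}\,s_1>\mathrm{Im}\,q$. The other zero, $q+t-s_1$, is then in the lower half-plane.

Thus each zero lies in the closed lower half-plane or in a small closed disc about $q$ inside $D$. Möbius maps arbitrarily near the identity send the closed lower half-plane, with $\infty$, into its interior. Hence $(v+\delta u,v-\delta u)$ is a limit of stable pairs. By Property 1, it suffices to show that (1) forces $c=0$.

For real $x$ put $V(x)=\mathrm{Re}(c\bar v)$. Then $\mathrm{Re}(c\bar u)=xV(x)+k\,\mathrm{Re}\,c(x)$. Since (1) holds for all large $|x|$ and $\deg c\le2$, we get $\deg V\le1$. As $V\ge0$ at both ends of the axis, $V$ is constant. By (1), $\mathrm{Re}(c\bar u)$ is constant on $\mathbb R$ as well.

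The polynomial $j(\alpha u+\beta v)$ produces the same two constants for suitable real $\alpha,\beta$. It equals $c$, because $u(x)$ and $v(x)$ are independent over $\mathbb R$. Consequently, in the whole plane,
$$\mathrm{Re}(c\bar v)=-\alpha\,\mathrm{Im}(u\bar v),\qquad \mathrm{Re}(c\bar u)=\beta\,\mathrm{Im}(u\bar v).$$
Since $\mathrm{Im}(u\bar v)$ takes both signs on $E$, (1) gives $\alpha=0$ and then $\beta=0$. ∎

**Proof of Theorem 2.** Theorem 1, together with interpolation at one or two points, shows that (iii) implies (i). Clearly (i) implies (ii). Assume (ii), and let $E$ have at least three points. Take $\Delta$ from Lemma 3. By Lemma 4, the interior of $\Delta$ lies wholly in $E$ or wholly in $D$. So $E$ is $\Delta$, its boundary, or an arc. ∎

We now turn to real coefficients, so $E$ is symmetric. Let $W_n$ be the statement that every real stable pair in $P_n$ has a real weak numerator. Call $D$ *regular* if it satisfies the following two conditions.

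**(R1)** $D$ is connected, equals the interior of its closure, and meets $\widehat{\mathbb R}$ in an open interval of that circle with two distinct ends.

**(R2)** Whenever an open disc in $D$ has a nonreal point $z\in E$ on its boundary, with outer unit normal $\nu$ there, $E$ contains sequences tending to $z$ with each of the directions $\nu$, $j\nu$, $-j\nu$.

Both conditions are invariant under real Möbius maps, and (R1) implies that $E$ has interior points.

**Lemma 5.** *Suppose that a nonreal boundary point $z$ of $E$ is approached within $E$ from two opposite directions $\pm\tau$. Then $W_{n+2}$ implies $W_n$ for $n\ge1$.*

**Proof.** By Property 1 it suffices to treat real stable pairs in $P_n$ with $a(z)/b(z)\notin\mathbb R$, since these are dense among the real stable pairs. Put $d=(s-z)(s-\bar z)$. The pair $(ad,bd)$ is a limit of real stable pairs, so it has a real weak numerator $c$.

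The residues of $c/(ad)$ and $c/(bd)$ at $z$ both lie in $j\tau\mathbb R$, because both functions have nonnegative real part along the directions $\pm\tau$. They differ by the nonreal factor $a(z)/b(z)$, so they vanish. Thus $c/d\in P_n$ is a weak numerator of $(a,b)$. ∎

**Lemma 6.** *Let $D$ be regular with $D\cap\widehat{\mathbb R}=(-\infty,0)$, and assume $W_3$. Let $\xi$ be a $C^2$ function, and let $z=\xi(y_1)+jy_1\in E$ with $y_1>0$. If $x\ge\xi(y)$ at all points of $E$ near $z$, then*
$$y\,\xi''+\xi'+(\xi')^3\le0\quad\text{at }y=y_1.\tag{4}$$

**Proof.** At $z$, the curve $x=\xi(y)$ has unit normal $\nu$ and curvature $\kappa_0$ towards $\nu$, where
$$\nu=\frac{1-j\xi'}{(1+\xi'^2)^{1/2}},\qquad \kappa_0=\frac{\xi''}{(1+\xi'^2)^{3/2}}.$$
Inequality (4) says that $\kappa_0\le\mathrm{Im}\,\nu/y_1$. Fix any $\kappa<\kappa_0$. We shall prove $\kappa\le\mathrm{Im}\,\nu/y_1$. Note that (R2) applies at $z$ with this $\nu$.

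Put $d=(s-z)(s-\bar z)$ and $\ell_\theta=(1-\theta)s+\theta$ for $0\le\theta\le1$. Let $C_\theta$ be the set of real $c\in P_3$ such that $\mathrm{Re}(c\,\overline{d\ell_\theta})\ge0$ on $E$, and such that $g=c/(d\ell_\theta)$ has an expansion
$$g(s)=\rho\Big(\frac{\nu}{s-z}-\frac\kappa2\Big)+j\beta+O(s-z),\qquad \rho,\beta\in\mathbb R.\tag{5}$$
Each $C_\theta$ is a convex cone, and the set of pairs $(\theta,c)$ with $c\in C_\theta$ is closed. Moreover, $C_\theta$ contains no line, because a real rational function that is purely imaginary on an open set is zero.

*Step 1: $C_\theta\ne\{0\}$.*

By closedness we may assume $0<\theta<1$, so that the zero of $\ell_\theta$ lies in $D$. Consider the real rational function
$$\phi=\frac{-j\nu}{s-z}+\frac{j\bar\nu}{s-\bar z}+\frac{t}{\ell_\theta}.$$
Since $\ell_\theta(z)$ is not real, we can choose $t\in\mathbb R$ so that $j\phi$ has the form (5) with $\rho=1$. The curve $\mathrm{Im}(1/\phi)=0$ then passes through $z$ with normal $\nu$ and curvature $\kappa$. Hence it lies in $x\le\xi(y)$ near $z$.

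Put $v=d\ell_\theta$ and $u=\phi v$. For small $\delta$, every polynomial on the segment from $v-\delta u$ to $v+\delta u$ has one zero on this curve near $z$, one at the conjugate point, and one on the negative axis. A small shift of these zeros to the left puts them all in $D$. So the pair is a limit of real stable pairs, and some real $c\ne0$ satisfies (1). In particular $\mathrm{Re}(c\bar v)\ge0$ on $E$.

Use $w=1/\phi=v/u$ as a local coordinate at $z$, and write $h=c/u=h_0+h_1w+\cdots$. Near $z$, (1) becomes
$$\delta\,|\mathrm{Re}\,h|\le\mathrm{Re}(h\bar w)\quad\text{on }E.$$
At $w=0$ this gives $\mathrm{Re}\,h_0=0$. By (R2), $E$ contains a sequence $w\to0$ with $\mathrm{Im}\,w=o(|w|)$. Along it the right side is $o(|w|)$, so $\mathrm{Re}\,h_1=0$. Hence $g=h_0\phi+h_1+O(w)$ has the form (5), and $c\in C_\theta$.

*Step 2: the real pole can be removed.*

Write
$$g=\frac{c_0}{d}+\sigma\,\frac{1-\theta-\theta s}{\ell_\theta},$$
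with $c_0\in P_2$ real and $\sigma\in\mathbb R$. This decomposition is unique. The coefficient $\sigma$ is linear in $c$ and continuous in $(\theta,c)$.

Recall that $(0,\infty)\subset E$. For $\theta=0$ the last term is $\sigma/s$, so $\sigma\ge0$ on $C_0$. For $\theta=1$ it is $-\sigma s$, so $\sigma\le0$ on $C_1$.

Consider the set of $\theta$ for which $C_\theta$ has a unit vector with $\sigma\ge0$, and the corresponding set for $\sigma\le0$. Both are closed and nonempty, and by Step 1 they cover $[0,1]$. So they meet. At a common $\theta$, a convex combination of the two vectors has $\sigma=0$. It is nonzero, because $C_\theta$ contains no line.

*Step 3: the inequality.*

We now have a nonzero function
$$g=\rho\Big(\frac{\nu}{s-z}+\frac{\bar\nu}{s-\bar z}\Big)+g(\infty)$$
that satisfies (5) and has nonnegative real part on $E$. Comparing the real parts of the constant terms at $z$ gives
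$$g(\infty)=\frac\rho2\Big(\frac{\mathrm{Im}\,\nu}{y_1}-\kappa\Big).$$
Thus $\rho\ne0$. Approaching $z$ with direction $\nu$ shows that $\rho>0$. Since $\infty\in E$, we have $g(\infty)\ge0$, which is the required inequality. ∎

**Lemma 7.** *If $D$ is regular and both $W_1$ and $W_3$ hold, then $D$ is a disc.*

**Proof.** Normalize so that $D\cap\widehat{\mathbb R}=(-\infty,0)$. The pair $(s,1)$ is the limit of the stable pairs $(s+\varepsilon,1+\varepsilon s)$, so it has a real weak numerator $\alpha s+\beta$. Since $(0,\infty)\subset E$, either $\alpha>0$, or $\alpha=0$ and $\beta>0$. In the first case $x\ge-\beta/\alpha$ on $E$, and in the second case $x\ge0$ on $E$. Hence
$$X(y)=\inf\{x: x+jy\in E\}\in(-\infty,+\infty],\qquad y>0,$$
is bounded below and lower semicontinuous.

We claim that $X$ is constant. Suppose $X(y_0)>X(y_2)$, and let $\varepsilon>0$ be small.

- If $y_2<y_0$, take $\xi=\varepsilon\log y$ on $J=(0,y_0]$. The left side of (4) equals $\varepsilon^3y^{-3}>0$.
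- If $y_2>y_0$, take $\xi=\varepsilon(1/y-\log y)$ on $J=[y_0,\infty)$. The left side of (4) equals $\varepsilon y^{-2}-\varepsilon^3y^{-3}(1+1/y)^3$, which is positive on $J$.

In both cases $X-\xi$ tends to $+\infty$ at the open end of $J$, and it is smaller at $y_2$ than at $y_0$. So it attains a finite minimum at an interior point $y_1$ of $J$. After adding this minimum to $\xi$, we are in the situation of Lemma 6, and (4) is violated. This proves the claim.

Since $E$ has nonreal points, $X$ is a finite constant $x_0$. Thus $E$ contains the line $x=x_0$, and $D$ contains all nonreal points to its left. By (R1), $D=\{x<x_0\}$. ∎

**Lemma 8.** *Suppose that, near a nonreal point $z$, the set $E$ is a corner of opening $2\vartheta\in(0,\pi)$ between two $C^1$ curves. Then $W_6$ fails.*

**Proof.** Let $\Sigma=\{|\arg\zeta|\le\vartheta\}\cup\{0,\infty\}$. Its complement is regular and is not a disc. By Lemmas 5 and 7, some real cubic pair $(\tilde a,\tilde b)$ is stable for $\Sigma$ and has no real weak numerator. Since $\infty\in\Sigma$, we may take both polynomials monic.

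This pair has no complex weak numerator $\tilde c$ either. If it had one, then $\tilde c^\#$ would be another, and the real polynomial $\tilde c+\tilde c^\#$ would have to vanish. Then $\tilde c/\tilde a$ and $\tilde c/\tilde b$ would be purely imaginary on $\Sigma$, hence constant. This would give $\tilde a=\tilde b$, and $\tilde a$ would be a real weak numerator.

Take $\mathrm{Im}\,z>0$. Let $\tau$ be the unit bisector of the corner, and put $\zeta=(s-z)/(\delta\tau)$. As $\delta\to0$, the image of $E$ in the $\zeta$-sphere tends to $\Sigma$ in the Hausdorff metric. Set
$$A(s)=(\delta\tau)^3\tilde a(\zeta),\qquad B(s)=(\delta\tau)^3\tilde b(\zeta),\qquad a=AA^\#,\qquad b=BB^\#.$$
For small $\delta$, neither $A$ nor $B$ vanishes on $E$, and $A/B$ stays there in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$. Also $A^\#/B^\#\to1$ uniformly on the closed upper half-plane. By symmetry, $(a,b)$ is a real stable pair in $P_6$.

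Suppose that it has a real weak numerator $c_\delta$ for each small $\delta$. With $M=(\delta\tau)^3(z-\bar z)^3$, we have $a/M\to\tilde a$ and $b/M\to\tilde b$ locally uniformly in $\zeta$. Regard $c_\delta/M$ as a polynomial in $\zeta$, normalize it by a positive factor, and take a limit $\tilde c\ne0$. Since $c_\delta$ has at most three zeros in the open upper half-plane, $\deg\tilde c\le3$. So $\tilde c$ is a weak numerator of $(\tilde a,\tilde b)$ on $\Sigma$, a contradiction. ∎

**Proof of Theorem 3.** In all three cases there is a nonreal boundary point as in Lemma 5. So it suffices to show that $W_1$ or $W_3$ fails or, in case (c), that $W_6$ fails.

(a) A supporting line of $D$ at a point touched by an inner disc is tangent to that disc. This gives (R2). If $D$ does not contain $\mathbb R$, then (R1) holds as well, and Lemma 7 applies.

If $D$ contains $\mathbb R$, it is a horizontal strip, say $|y|<1$. The stable pair $(s-3,s+3)$ has no constant weak numerator, so a real one may be taken as $s-\gamma$. The open discs whose diameters join $\gamma$ to $3$ and to $-3$ must then lie in $D$. This requires $|\gamma-3|\le2$ and $|\gamma+3|\le2$, which is impossible. So $W_1$ fails.

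(b) A symmetric Jordan domain satisfies (R1), as one sees from a symmetric Riemann map and Carathéodory's extension theorem. Smoothness gives (R2), and Lemma 7 applies.

(c) If $E$ has a nonreal corner of opening less than $\pi$, use Lemma 8. Otherwise no disc in $D$ touches a nonreal corner. Then $D$ is regular, and Lemma 7 applies. ∎

**Remark 1.** Take $E=\{j\omega:|\omega|\le\omega_0\}$ in Theorem 1. A real segment in $P_n$, Hurwitz or not, has a real numerator in $P_n$ giving positive real parts on this range exactly when no member of the segment vanishes there. The two conditions ask for positivity on an interval of polynomials that depend linearly on $c$. So the numerator can be computed by semidefinite programming.

**Remark 2.** A band $0<\omega_1\le|\omega|\le\omega_2<\infty$ with $\omega_1<\omega_2$ consists of two arcs, and synthesis fails there even for real coefficients. The pair $\varepsilon\pm(s-1)$ is stable. A common numerator $\alpha s+\beta$ would need $|\alpha\omega^2-\beta|<\varepsilon\beta$ on the whole band, which is impossible for small $\varepsilon$.

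**Remark 3.** Theorem 3(a) covers damping sectors, strips, noncircular ellipses and the other noncircular pole placement regions of [8]. For polynomials in $s^\alpha$ with $0<\alpha<2$, the set $E$ is the sector $|\arg\zeta|\le\alpha\pi/2$ [10]. By Theorems 1 and 3(b), real synthesis then holds in every degree if and only if $\alpha=1$.

**Remark 4.** Some hypothesis on the shape of $D$ is needed in Theorem 3. If $E$ is any nonempty closed subset of $\widehat{\mathbb R}$, then $c=a$ is a common numerator of every real stable pair.

## 3 Conclusions

With complex coefficients, same-degree SPR synthesis for stable segments is possible in every degree exactly on discs, circles, arcs and sets of at most two points. Degrees one and two already decide this. With real coefficients, among the symmetric convex and piecewise smooth regions of Theorem 3, it is possible in every degree only when the boundary is a circle or a line.

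We have not classified arbitrary closed sets for real coefficients, nor settled the degrees of the other parity in Theorem 3. The least order of a rational filter for a given noncircular region also remains to be found.
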